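# A SHORT PROOF OF THE UNIFORM DONSKER PROPERTY FOR FUNCTIONS OF BOUNDED $p$-VARIATION

Claude

*Autonomous unpublished manuscript*

An elementary proof is given of Dudley's theorem that, for $0<p<2$, the functions on an interval with $p$-variation at most a fixed $M<\infty$ form a universal and uniform Donsker class. After a quantile transformation, each function is expanded in Haar functions down to intervals of length about $1/n$, where $n$ is the sample size. Hölder's inequality and a fourth moment then bound every level of the expansion, and the remainder as well. No metric entropy, maximal inequality or strong approximation is needed. The same estimate shows that for $r>2$ the $r$-variation norm of $n^{1/2}(F_n-F)$ is bounded in mean, uniformly in $n$ and $F$.

*AMS subject classifications.* Primary 60F17, 62G30; secondary 26A45.
*Key words and phrases.* Empirical process, Donsker class, $p$-variation, Haar functions.

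## 1. Introduction

Let $P_n$ be the empirical measure of $n$ independent observations with law $P$ on the line, and let $\nu_n:=n^{1/2}(P_n-P)$. Dudley (1992, Theorems 2.1 and 2.2) proved that for $p<2$ the central limit theorem for $\nu_n$ holds uniformly over any class of functions with uniformly bounded $p$-variation, and uniformly in $P$. This is the probabilistic basis for using Fréchet derivatives of statistical functionals in variation norms. The present paper proves the theorem in the same generality. The law may have atoms, the interval may be unbounded, and the functions need not be continuous from either side.

Dudley's proof writes each function as a Hölder function of a monotone one. It then combines the Kolmogorov–Tihomirov entropy bound for Hölder classes, an entropy bound for convex hulls and Pollard's central limit theorem, and it verifies a Suslin measurability condition. Other routes go through the $r$-variation of the empirical distribution function, $r>2$, and return to classes of functions by the inequality of Young (1936). Boundedness in $r$-variation can be obtained from the interpolation results of Pisier and Xu (1987), or by martingale methods; see the remarks after Theorem 2.2 and Corollary 3.9 in Dudley (1992). Huang and Dudley (2001) proved convergence in $r$-variation, with the sharp rate, from the Komlós–Major–Tusnády construction. No rate of convergence is sought here.

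The proof below rests on one observation. Cut $]0,1[$ into $2^j$ equal intervals. The oscillations of a function over these intervals have $\ell^p$ norm at most 1 if its $p$-variation is at most 1. As long as $2^j\le n$, the masses given to the intervals by the uniform empirical process have $\ell^q$ norm of order $2^{j/q}2^{-j/2}$, where $1/p+1/q=1$. For $1<p<2$ these bounds are summable in $j$. At $2^j\approx n$ no more cancellation is needed, and what is left of the function can be estimated by counting the observations in each interval.

The ingredients have a history. Multiscale estimates for empirical measures go back at least to Dudley (1969). The closest work in method is Kloeckner (2018), who expands Hölder functions in dyadic step functions or wavelets and bounds the expected empirical error level by level. Pairing increments by Hölder's inequality is the idea behind Young's inequality. The Gaussian limit will be built by the Haar series method of Lévy and Ciesielski (1961), and the reduction to the uniform law is the one in Dudley (1992, Theorem 2.2).

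The step that needs a different argument is the remainder. Kloeckner bounds it in the supremum norm, which is not possible for functions with jumps. Nor is the size of the coefficients enough: it corresponds to the Besov space $B^{1/p}_{p,\infty}$, whose unit ball is not a Donsker class for any law with a bounded density [Nickl (2006), Theorem 7]. Inequality (2.5) below uses the oscillations themselves.

Section 2 contains the proof of the theorem. Section 3 deduces the bound on the $r$-variation of $n^{1/2}(F_n-F)$, without Young integrals.

## 2. Haar expansions and Donsker classes

For a real function $f$ on an interval $J\subset\mathbb R$ and $p>0$, let $v(f,p)$ be the supremum of $\sum_{i=1}^k|f(x_i)-f(x_{i-1})|^p$ over all finite sequences $x_0<\dots<x_k$ in $J$. Put
$$\mathscr F_{p,M}(J):=\{f: J\to\mathbb R,\ v(f,p)\le M\}.$$
Such functions are bounded and have one-sided limits. So they have at most countably many discontinuities and are Borel measurable.

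Write $\nu(f):=\int f\,d\nu$. For a class $\mathscr F$, let $\ell^\infty(\mathscr F)$ be the space of bounded real functions on $\mathscr F$, with supremum norm $\|\cdot\|_{\mathscr F}$. Let $G_P$ be the centered Gaussian process with covariance $\operatorname{Cov}_P(f,g)$, and let $\rho_P(f,g)^2:=\operatorname{Var}_P(f-g)$. The class $\mathscr F$ is *Donsker for $P$* if $G_P$ has a version that is a tight Borel random element of $\ell^\infty(\mathscr F)$, with $\rho_P$-uniformly continuous sample functions, and $\nu_n$ converges to it in law. Convergence in law means that $E^*H(\nu_n)\to EH(G_P)$ for each bounded continuous $H$, where $E^*$ is outer expectation on the product space of the observations. The class is *universal Donsker* if it is Donsker for every $P$.

Let $BL_1$ denote the real functions bounded by 1 and with Lipschitz constant at most 1, on the space at hand. We use the standard fact that maps $Y_n$ into a metric space converge in law to a tight Borel random element $Y$ if and only if
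$$\beta(Y_n,Y):=\sup_{H\in BL_1}|E^*H(Y_n)-EH(Y)|\to0$$
[van der Vaart and Wellner (1996), Section 1.12]. The only limit theorem to be used is the central limit theorem in $\mathbb R^d$.

**THEOREM 2.1** (Dudley). *Let $J\subset\mathbb R$ be any interval, $0<p<2$ and $0<M<\infty$. Then $\mathscr F_{p,M}(J)$ is a universal Donsker class. Moreover, $\sup_P\beta(\nu_n,G_P)\to0$ as $n\to\infty$, where $P$ ranges over all laws on $J$.*

By scaling we may take $M=1$. The increments of the functions are then at most 1, so the class grows with $p$. The conclusions pass to subclasses, so we may assume $4/3\le p<2$. Set
$$q:=\frac p{p-1}\in\,]2,4],\qquad \alpha:=\frac1p-\frac12=\frac12-\frac1q>0,\qquad C:=\frac3{1-2^{-\alpha}}.$$
Let $\mathscr W:=\mathscr F_{p,1}(]0,1[)$ and let $\lambda$ be Lebesgue measure on $]0,1[$. Let $U_1,U_2,\dots$ be independent with law $\lambda$, with empirical measures $\lambda_n$, and put $\mu_n:=n^{1/2}(\lambda_n-\lambda)$.

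For $j\ge0$ let $\mathscr D_j$ be the partition of $]0,1[$ into the $2^j$ intervals $]0,1[\,\cap\,[k2^{-j},(k+1)2^{-j}[$. The Haar function $h_I$ of $I\in\mathscr D_j$ is $1$ on the left half of $I$, $-1$ on the right half and $0$ elsewhere, the halves being members of $\mathscr D_{j+1}$. For $f\in\mathscr W$, let $f_j$ be the step function equal on each $I\in\mathscr D_j$ to the mean of $f$ over $I$. Then $f_0$ is constant and
$$f_{j+1}-f_j=\sum_{I\in\mathscr D_j}c_I(f)h_I,\qquad c_I(f):=\frac1{\lambda(I)}\int fh_I\,d\lambda. \tag{2.1}$$
Let $o_I(f):=\sup_If-\inf_If$. For $I\in\mathscr D_j$ we have $|c_I(f)|\le o_I(f)$, and $|f-f_j|\le o_I(f)$ at every point of $I$.

For numbers $x_I$ indexed by dyadic intervals, write $|x|_j:=(\sum_{I\in\mathscr D_j}|x_I|^q)^{1/q}$. Choosing two points in each $I\in\mathscr D_j$ shows that $\sum_{I\in\mathscr D_j}o_I(f)^p\le v(f,p)\le1$. So by Hölder's inequality,
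$$\sum_{I\in\mathscr D_j}o_I(f)\,|x_I|\le|x|_j\qquad\text{for all }f\in\mathscr W. \tag{2.2}$$
If the $x_I$ are random, with $Ex_I^4\le4\lambda(I)^2$ for all $I\in\mathscr D_j$, then since $q\le4$, Jensen's inequality gives
$$E|x|_j\le\Big(\sum_{I\in\mathscr D_j}(Ex_I^4)^{q/4}\Big)^{1/q}\le2^{j/q}\sqrt2\,2^{-j/2}=\sqrt2\,2^{-j\alpha}. \tag{2.3}$$

**LEMMA 2.2.** *For $m\ge0$ and $n\ge2^m$ there is a bounded Borel function $R_{m,n}$ of $U_1,\dots,U_n$ such that*
$$\sup_{f\in\mathscr W}|\mu_n(f-f_m)|\le R_{m,n}\qquad\text{and}\qquad ER_{m,n}\le C2^{-m\alpha}.$$

PROOF. Take $N\ge m$ with $2^N\le n<2^{N+1}$. Put $a_I:=\mu_n(h_I)$ and $b_I:=\mu_n(1_I)$. For $f\in\mathscr W$, (2.1) and (2.2) give
$$|\mu_n(f_N-f_m)|\le\sum_{m\le j<N}|a|_j. \tag{2.4}$$
Next, $\lambda(f-f_N)=0$, and $n^{1/2}\lambda_n(I)=b_I+n^{1/2}2^{-N}$ for $I\in\mathscr D_N$. So by (2.2) again,
$$
\begin{aligned}
|\mu_n(f-f_N)|&\le\sum_{I\in\mathscr D_N}o_I(f)\,n^{1/2}\lambda_n(I)\\
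&\le|b|_N+n^{1/2}2^{-N}2^{N/q}\le|b|_N+\sqrt2\,2^{-N\alpha}.
\end{aligned}\tag{2.5}
$$
Let $R_{m,n}$ be the sum of the final bounds in (2.4) and (2.5). It does not depend on $f$.

Let $I\in\mathscr D_j$ with $j\le N$, so that $\delta:=\lambda(I)\ge1/n$. Each of $a_I$ and $b_I$ is $n^{-1/2}$ times a sum of $n$ independent copies of a centered variable $Y$ with $|Y|\le1$ and $EY^2\le\delta$. Its fourth moment is therefore
$$n^{-1}EY^4+3(1-n^{-1})(EY^2)^2\le\delta/n+3\delta^2\le4\delta^2.$$
Thus (2.3) applies, and $ER_{m,n}\le2\sqrt2\sum_{j\ge m}2^{-j\alpha}\le C2^{-m\alpha}$. □

PROOF OF THEOREM 2.1. First we construct the limit for $\lambda$. Take independent normal variables $\gamma_I$ with mean 0 and variance $\lambda(I)$, and put
$$G_m(f):=\sum_{j<m}\sum_{I\in\mathscr D_j}c_I(f)\gamma_I,\qquad f\in\mathscr W.$$
By (2.2), $\|G_{j+1}-G_j\|_{\mathscr W}\le|\gamma|_j$. Since $E\gamma_I^4=3\lambda(I)^2$, (2.3) shows that $G_m$ converges almost surely in $\ell^\infty(\mathscr W)$ to some $G$, with
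$$E\|G-G_m\|_{\mathscr W}\le C2^{-m\alpha}. \tag{2.6}$$
Set $G:=0$ where convergence fails. Then $G$ is a Borel random element of the closed linear span of the countably many $c_I$, and so is tight. Each $c_I$ is Lipschitz for $\rho_\lambda$, by the Cauchy–Schwarz inequality and $\lambda(h_I)=0$. Hence the sample functions of $G$ are $\rho_\lambda$-uniformly continuous.

The $h_I$ are orthogonal with $\lambda(h_I^2)=\lambda(I)$, so $EG_m(f)G_m(g)=\operatorname{Cov}_\lambda(f_m,g_m)$. Also $f_m\to f$ in $L^2(\lambda)$, since $\lambda((f-f_m)^2)\le2^{-m}\sum_{I\in\mathscr D_m}o_I(f)^2\le2^{-m}$. Thus $G$ is a version of $G_\lambda$.

Now fix $m$ and let
$$Z_{m,n}(f):=\mu_n(f_m)=\sum_{j<m}\sum_{I\in\mathscr D_j}c_I(f)\mu_n(h_I).$$
By the central limit theorem in $\mathbb R^{2^m-1}$, the vector of these $\mu_n(h_I)$ converges in law to the vector of the corresponding $\gamma_I$. One continuous linear map takes the two vectors to $Z_{m,n}$ and $G_m$ in $\ell^\infty(\mathscr W)$. Therefore
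$$\beta(Z_{m,n},G_m)\to0\qquad\text{as }n\to\infty. \tag{2.7}$$

Finally, let $P$ be any law on $J$, with distribution function $F$, and let $\mathscr F:=\mathscr F_{p,1}(J)$. The quantile function $Q(u):=\inf\{x:F(x)\ge u\}$ is nondecreasing, maps $]0,1[$ into $J$ and carries $\lambda$ to $P$. Composition with a nondecreasing function cannot increase $p$-variation, so $f\circ Q\in\mathscr W$ for $f\in\mathscr F$. Hence $(Tz)(f):=z(f\circ Q)$ defines a linear map $T$ from $\ell^\infty(\mathscr W)$ into $\ell^\infty(\mathscr F)$ of norm at most 1. Since $\operatorname{Cov}_P(f,g)=\operatorname{Cov}_\lambda(f\circ Q,g\circ Q)$, the process $G_P:=TG$ is a tight version of the required limit, with $\rho_P$-uniformly continuous sample functions.

With observations $X_i:=Q(U_i)$ we have $\nu_n=T\mu_n$. For $H\in BL_1$ and $n\ge2^m$, Lemma 2.2 gives
$$H(TZ_{m,n})-R_{m,n}\le H(\nu_n)\le H(TZ_{m,n})+R_{m,n}. \tag{2.8}$$
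The two bounds are Borel functions of $U=(U_1,\dots,U_n)$, so $E^*H(\nu_n)$ lies between their expectations. [This is also true when $E^*$ is taken on the product space of the observations. To see it, integrate (2.8) against a regular conditional law of $U$ given $(X_1,\dots,X_n)=x$. For $P^n$-almost all $x$ this law is carried by $\{u:Q(u_i)=x_i,\ i\le n\}$, where the middle term is constant. We get Borel bounds in $x$ with the same expectations.]

Since $H\circ T\in BL_1$, (2.6) and (2.8) yield
$$\sup_P\beta(\nu_n,G_P)\le2C2^{-m\alpha}+\beta(Z_{m,n},G_m),\qquad n\ge2^m.$$
Let $n\to\infty$, using (2.7), and then let $m\to\infty$. □

Two forms of uniformity in $P$ are in use, and both now follow.

**DEFINITION.** A universal Donsker class $\mathscr F$ is *uniform Donsker* [Giné and Zinn (1991)] if $\sup_P\beta(\nu_n,G_P)\to0$, $\sup_PE\|G_P\|_{\mathscr F}<\infty$ and
$$\lim_{\delta\downarrow0}\sup_PE\sup\{|G_P(f)-G_P(g)|:f,g\in\mathscr F,\ \rho_P(f,g)\le\delta\}=0.$$
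A class $\mathscr F$ is *dominated uniform Donsker* [Dudley (1992)] if it is Donsker for some law $\Lambda$, and every law $P$ is the image of $\Lambda$ under a measurable map $\varphi$ of the sample space into itself such that $f\circ\varphi\in\mathscr F$ for all $f\in\mathscr F$.

**THEOREM 2.3** (Dudley). *For $0<p<2$ and $0<M<\infty$, $\mathscr F_{p,M}(J)$ is uniform Donsker for every interval $J$, and $\mathscr F_{p,M}(\mathbb R)$ is dominated uniform Donsker.*

PROOF. For the first statement, reduce as before to $M=1$ and $p\ge4/3$. The condition on $\beta$ is in Theorem 2.1. Since $G_P=TG$ and $\rho_P(f,g)=\rho_\lambda(f\circ Q,g\circ Q)$, the norm and the modulus of continuity of $G_P$ are at most those of $G$. By (2.6) with $m=0$, $E\|G\|_{\mathscr W}\le C$. The modulus of $G$ is at most $2\|G\|_{\mathscr W}$ and tends to 0 with $\delta$, so its mean tends to 0 by dominated convergence.

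For the second statement, let $\Lambda$ be the standard normal law, with distribution function $\Phi$. The map $\varphi:=Q\circ\Phi$ is nondecreasing on $\mathbb R$ and carries $\Lambda$ to $P$. The class is Donsker for $\Lambda$ by Theorem 2.1. □

## 3. The $r$-variation of empirical distribution functions

For $r\ge1$ let $\|A\|_{(r)}:=v(A,r)^{1/r}$ and $\|A\|_{[r]}:=\|A\|_{(r)}+\sup|A|$. Corollary 3.8 of Dudley (1992), which bounds $\|n^{1/2}(F_n-F)\|_{[r]}$ in probability for $r>2$, follows from the next fact by Markov's inequality. Only Lemma 2.2 and the duality of finite-dimensional $\ell^p$ spaces are needed.

**COROLLARY 3.1.** *For $2<r<\infty$ there is a $K_r<\infty$ such that $E\|n^{1/2}(F_n-F)\|_{[r]}\le K_r$ for all $n\ge1$ and every distribution function $F$ on $\mathbb R$, where $F_n$ is the empirical distribution function.*

PROOF. Let $A:=n^{1/2}(F_n-F)$. Its norm is measurable by right continuity, so we may take $X_i=Q(U_i)$. The norm is nonincreasing in $r$, so we may assume $r\le4$. Put $p:=r/(r-1)\in[4/3,2[$.

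Given $x_0<\dots<x_k$ and numbers $t_i$ with $\sum|t_i|^p\le1$, let $g:=\sum_it_i1_{]x_{i-1},x_i]}$. An increasing sequence of points enters and leaves each of these intervals at most once. Since $|s-t|^p\le2^{p-1}(|s|^p+|t|^p)$, it follows that $v(g,p)\le2^p$, and so $(g/2)\circ Q\in\mathscr W$. Because $\mu_n$ vanishes on constants, Lemma 2.2 with $m=0$ gives
$$\sum_{i=1}^kt_i\big(A(x_i)-A(x_{i-1})\big)=\mu_n(g\circ Q)\le2R_{0,n}.$$
Taking suprema over the $t_i$ and then over the $x_i$, we get $\|A\|_{(r)}\le2R_{0,n}$. As $A(x)\to0$ when $x\to-\infty$, also $\sup|A|\le\|A\|_{(r)}$. So $K_r:=4C$ will do. □

## REFERENCES

CIESIELSKI, Z. (1961). Hölder conditions for realizations of Gaussian processes. *Trans. Amer. Math. Soc.* **99** 403–413.

DUDLEY, R. M. (1969). The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.* **40** 40–50.

DUDLEY, R. M. (1992). Fréchet differentiability, $p$-variation and uniform Donsker classes. *Ann. Probab.* **20** 1968–1982.

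GINÉ, E. and ZINN, J. (1991). Gaussian characterization of uniform Donsker classes of functions. *Ann. Probab.* **19** 758–782.

HUANG, Y.-C. and DUDLEY, R. M. (2001). Speed of convergence of classical empirical processes in $p$-variation norm. *Ann. Probab.* **29** 1625–1636.

KLOECKNER, B. R. (2018). Empirical measures: regularity is a counter-curse to dimensionality. arXiv:1802.04038.

NICKL, R. (2006). Empirical and Gaussian processes on Besov classes. In *High Dimensional Probability. IMS Lecture Notes Monogr. Ser.* **51** 185–195.

PISIER, G. and XU, Q. (1987). Random series in the real interpolation spaces between the spaces $v_p$. In *Geometrical Aspects of Functional Analysis. Lecture Notes in Math.* **1267** 185–209. Springer, New York.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

YOUNG, L. C. (1936). An inequality of the Hölder type, connected with Stieltjes integration. *Acta Math.* **67** 251–282.
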